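# Learning Elastic-Product Classifiers with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic-product classifiers extend linear classifiers to time series by maximizing a linear score over exponentially many warping paths. This article proves that they are learnable in polynomial time at every fixed margin, without assumptions on the data distribution. On time series of length $d$, the learner makes $O(\log d)$ mistakes regardless of the elasticity, and this order is optimal. On non-separable data, it competes with the global minimum of the non-convex hinge loss. The proof rests on a representation theorem. The longest-path value of any directed acyclic graph with bounded total weight is uniformly approximated by an average of Boolean circuits whose size depends only on the accuracy, and does so quasi-polynomially.

## 1 Introduction

The theory of linear classifiers is built on the notion of margin. If examples of norm at most one are separated with margin $\gamma$, the perceptron finds a separator after at most $1/\gamma^2$ mistakes, in any dimension [15]. One assumption thus guarantees both efficient training and generalization.

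Jain [9, 10] introduced elastic-product classifiers as a counterpart of linear classifiers under dynamic time warping (DTW), together with a perceptron rule and a support vector machine. The classical margin argument does not apply to them. An elastic product is a maximum of linear functions, one for each warping path, and a label does not reveal which path is responsible for it. The hinge loss is therefore non-convex in the weights. Bounds that count the linear components grow at least linearly with the length $d$ when the elasticity is comparable to $d$.

This article shows that a margin nevertheless suffices. We write
$$q(\varepsilon)=\exp\big(C\log^5(2/\varepsilon)\big),$$
where $C$ is an absolute constant that may differ between statements. There are four contributions.

*Polynomial-time learning.* Theorem 3.3 gives an online learner for $K$ classes that makes at most $Kq(\gamma)\log d$ mistakes on data separable with margin $\gamma$. It takes time $Kd^{q(\gamma)}$ per example. Neither bound depends on the elasticity. On arbitrary data, the mistake bound increases by about the hinge loss of the best elastic-product classifier.

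*Representation by votes.* Theorem 3.1 shows that every elastic-product function of bounded norm is within $\varepsilon$ of a convex combination of circuits of size $q(\varepsilon)$. Each circuit reads at most $q(\varepsilon)$ time points. This makes the learning problem convex.

*Longest paths.* The representation follows from Theorem 3.2, which holds for all directed acyclic graphs with signed weights.

*Lower bounds.* The factor $\log d$ is necessary. For statistical query learners, the exponent of the running time must grow as the margin shrinks. If arbitrary sets of warping paths are admitted as constraints, then $\Omega(d)$ mistakes are unavoidable at constant margin. Hence the results cannot be derived from the equivalence with max-linear functions proved in [10].

Section 2 defines the model, Section 3 states the results, and Section 4 discusses what remains open. The appendix contains the proofs.

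### Related Work

**Elastic-Product Functions.** A convergence theorem for the elastic margin perceptron is stated in [9]. Example 3.7 shows that it cannot hold for every initialization and tie-breaking rule. For the related class of DTW balls, Brüning et al. [4] bound the VC dimension by a polynomial in the lengths.

**Polyhedral Classifiers.** Klivans and Servedio [11] learn intersections of halfspaces with a margin. Sabato and Tishby [16] bound the sample complexity of maxima over bags of instances, which covers maxima over warping paths. These guarantees deteriorate with the number of components, which is $2^{\Theta(d)}$ for a square weight matrix.

**Sampling Paths.** The closest predecessors of Theorem 3.2 come from property testing. Alon et al. [1] test regular languages with a number of queries independent of the length. Newman [14] extends this to oblivious read-once branching programs of width $w$, using $(2^w/\varepsilon)^{O(w)}$ queries. Theorem 3.2 estimates an optimal value and assumes neither layers nor bounded width.

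**Techniques.** The learner is a variant of Winnow [12], and Lemma A.1 uses the sampling argument of [17]. We prune edges as in the greedy spanner [2] and decompose paths in the spirit of state elimination [13]. The auxiliary Lemma A.2 combines shallow nested simulation for optimal stopping [7], entropy regularization [6, 8], and the local quadratic convergence of soft policy iteration [5].

## 2 Elastic-Product Classifiers

This section recalls the model of [10] and defines its margin. All time series have the same length $d\ge2$. A bias is included by fixing $x_1=1$.

### 2.1 Elastic-Product Functions

A *warping path* in the lattice $[d]\times[e]$ leads from $(1,1)$ to $(d,e)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. The number $e$ is the *elasticity*. For a nonempty set $\mathcal Q$ of warping paths, the *elastic product* of $W\in\mathbb R^{d\times e}$ and $x\in\mathbb R^d$ is
$$W\otimes x=\max_{p\in\mathcal Q}\sum_{(i,j)\in p}w_{ij}x_i=\max_{p\in\mathcal Q}\,\langle W,X_p\rangle .$$
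Here $X_p$ has entry $x_i$ at each $(i,j)\in p$ and is zero elsewhere.

### 2.2 Warping Constraints

We call $\mathcal Q$ *local* if it consists of all warping paths that avoid a given set of lattice points and a given set of steps between lattice points. The unconstrained model, the Sakoe–Chiba band and the Itakura parallelogram are local. Except in Proposition 3.6, we assume that $\mathcal Q$ is local.

### 2.3 Margins

We consider inputs of radius at most $R$, that is, elements of
$$\mathcal X_R=\{x\in\mathbb R^d:\ \|X_p\|_F\le R\text{ for all }p\in\mathcal Q\}.$$
A *classifier* is a tuple $\mathbf W=(W_1,\dots,W_K)$, scaled such that $\|W_y\|_F\le1$ for all $y$. Its *margin* and *hinge loss* on an example $(x,y)$ are
$$m_{\mathbf W}(x,y)=\frac1R\Big(W_y\otimes x-\max_{y'\ne y}W_{y'}\otimes x\Big),\qquad \ell_\gamma(\mathbf W;x,y)=\max\Big\{0,\,1-\frac{m_{\mathbf W}(x,y)}\gamma\Big\}.$$
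The Frobenius norm is the one regularized by the support vector machine in [10]. For $e=1$ we recover the usual margin of a linear classifier.

## 3 Voting Models for Time Series Classification

### 3.1 Votes of Small Circuits

Fix a family of $\{\pm1\}$-valued functions on a common domain, called *tests*. A *circuit of size $q$* is a Boolean circuit with at most $q$ nodes and fan-in at most two, whose inputs are tests or constants. Its output is $\pm1$. A *vote of size $q$* is a convex combination of such circuits, and $\mathcal V_q$ denotes the set of these votes. A *threshold test* compares one element $x_i$ with a constant.

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ there is a family of $O(d^{3/2}/\varepsilon)$ threshold tests, depending only on $\mathcal Q$, $R$ and $\varepsilon$, with the following property. For every $W$ with $\|W\|_F\le1$ there is a vote $g$ of size $q(\varepsilon)$ such that*
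$$\big|(W\otimes x)/R-g(x)\big|\le\varepsilon\qquad\text{for all }x\in\mathcal X_R .$$

Theorem 3.1 is derived from a statement about arbitrary graphs.

**Theorem 3.2.** *Consider a finite directed acyclic graph with a source and a sink joined by a path. Suppose that the edges $c$ have masses $\mu_c\ge0$ with $\sum_c\mu_c\le1$, and carry functions $z_c\in\mathcal V_2$ on a finite set $\Omega$. Let*
$$F(\omega)=\max_{p}\sum_{c\in p}\mu_c z_c(\omega),$$
*where $p$ ranges over the paths from source to sink. Then for every $\varepsilon\in(0,1]$ there is a vote of size $q(\varepsilon)$ that is within $\varepsilon$ of $F$ on all of $\Omega$.*

The proof first covers the graph, up to a small error, by $O(1/\varepsilon)$ paths called lanes. It then cuts a nearly optimal path at places where it can be cheaply rerouted through one chosen lane. On average over this choice, the resulting subproblems involve half as many lanes. The cuts depend on $\omega$ and can occur at unboundedly many scales. The key step shows that, around a typical point, only $\mathrm{poly}(1/\varepsilon)$ scales need to be examined, and that the graph alone determines them. Choosing among these scales is an optimal stopping problem.

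### 3.2 Learning

Let $\gamma,\alpha\in(0,1]$. Let $\mathcal C$ be the set of all circuits of the size and over the tests given by Theorem 3.1 for $\varepsilon=\alpha\gamma/8$.

**Algorithm.** Set $\beta=\alpha\gamma/4$. For each class $y$, initialize $\pi_y$ as the uniform distribution on $\mathcal C$. For each input $x$:

1. Predict a class $\hat y$ that maximizes $\sum_{h\in\mathcal C}\pi_{\hat y}(h)h(x)$.
2. If the true class $y$ differs from $\hat y$, multiply each $\pi_y(h)$ by $\exp(\beta h(x))$ and each $\pi_{\hat y}(h)$ by $\exp(-\beta h(x))$. Then normalize both distributions.

The following theorem is the main result.

**Theorem 3.3.** *On every finite sequence of examples $(x_t,y_t)\in\mathcal X_R\times[K]$, the number of mistakes of the algorithm is at most*
$$(1+\alpha)\min_{\mathbf W}\sum_t\ell_\gamma(\mathbf W;x_t,y_t)\;+\;K\,q(\alpha\gamma)\log d .$$
*The tests are computed once, in time polynomial in $d$, $e$ and $1/(\alpha\gamma)$. Each example then takes at most $Kd^{\,q(\alpha\gamma)}$ arithmetic operations.*

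Predicting with the hypothesis of a uniformly random round and taking expectations gives the statistical version.

**Corollary 3.4.** *From $N$ independent examples of any distribution on $\mathcal X_R\times[K]$, the algorithm produces a classifier whose expected error is at most*
$$(1+\alpha)\min_{\mathbf W}\mathbb E\,\ell_\gamma(\mathbf W;x,y)+\frac{K\,q(\alpha\gamma)\log d}{N}.$$

### 3.3 Limits of Learning

**Proposition 3.5.** *Let $r\ge1$ and $d=e\ge r2^{r+3}$, and let $\mathcal Q$ be unconstrained. Consider inputs $(1,z,1)$ with $z\in\{\pm1\}^{d-2}$, and let $R=\sqrt{2d}$. Every Boolean function of $r$ elements of $z$ is realized by a two-class classifier with margin at least $1/(r2^{r+5})$.*

For $r=1$, these functions shatter $\lfloor\log_2(d-2)\rfloor$ inputs. Together with Theorem 3.3, this shows that for two classes and every fixed $\gamma\le1/64$, the optimal mistake bound, uniformly over elasticities, is $\Theta(\log d)$.

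For general $r$, the functions include $n=\binom{d-2}r$ pairwise orthogonal parities. Learning $n$ orthogonal functions from statistical queries of tolerance $n^{-1/3}$ requires $\Omega(n^{1/3})$ queries [3]. In that model, the exponent of $d$ is therefore $\Omega(\log(1/\gamma))$.

The next result shows that locality cannot be dropped.

**Proposition 3.6.** *For $d=4n+1$ and $e=4n$ with $n$ large, there is a set $\mathcal Q$ of warping paths for which two-class classifiers shatter $\Omega(d)$ inputs with margin $1/30$.*

Finally, the elastic perceptron cannot replace the algorithm above.

**Example 3.7.** For $d=e=2$ and $x=(1,z)$ we have
$$W\otimes x=w_{11}+w_{22}z+\max\{0,\,w_{12},\,w_{21}z\}.$$
The function $|z|-1/2$ has this form and separates $z=\pm1$ from $z=0$. Start the perceptron at $W=0$ and resolve ties in favor of the diagonal path. While $w_{21}=0$, the path through $(2,1)$ is never selected, so $w_{21}$ is never updated. The discriminant stays affine in $z$ and never separates the three examples, for any learning rate and margin parameter.

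## 4 Conclusion

A fixed margin makes elastic-product classifiers learnable in polynomial time from logarithmically many examples. The reason is that warping paths can be spliced where they meet, a property that is lost when the model is regarded as a general max-linear function.

The algorithm is not practical, and its output is a vote rather than a weight matrix. It remains open whether $q(\gamma)$ can be made polynomial in $1/\gamma$. The results also do not cover the warped-product classifiers of [10], in which many lattice points share one weight.

## A Proofs

### A.1 Notations

In Sections A.1–A.3, votes are elements of $\mathbb R^\Omega$. Inequalities and maxima are pointwise, and $\operatorname{dist}$ refers to the maximum norm. All constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute.

The set $\mathcal V_q$ is a polytope containing all constants in $[-1,1]$. Hence a bound $\operatorname{dist}(g,\mathcal V_q)\le\delta$ is preserved under expectations, and approximating votes can be chosen measurably.

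### A.2 Operations on Votes

**Lemma A.1.** *Let $\Gamma:[-1,1]^m\to[-1,1]$ be $L$-Lipschitz in the maximum norm, where $L\ge1$, and let $0<\eta\le1/2$. Suppose that $\Gamma$ can be evaluated to accuracy $\eta/2$ by a circuit of size $\operatorname{poly}(mL/\eta)$. If $\operatorname{dist}(g_i,\mathcal V_q)\le\delta$ for all $i$, then*
$$\operatorname{dist}\big(\Gamma(g_1,\dots,g_m),\,\mathcal V_{q\cdot\operatorname{poly}(mL/\eta)}\big)\le L\delta+\eta .$$

*Proof.* By the Lipschitz condition we may assume $\delta=0$. Replace each $g_i$ by the average of $r=\lceil4mL^2/\eta^2\rceil$ circuits drawn independently from it. At each $\omega$, the expected largest error is at most $\sqrt{m/r}\le\eta/(2L)$. Evaluate $\Gamma$ on the averages and compare the result with a uniform threshold in $[-1,1]$. This defines a random circuit of the stated size whose expectation is within $\eta$ of $\Gamma(g_1,\dots,g_m)$. ∎

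We apply the lemma to clipping, to longest paths in graphs of polynomial size, and to expression (1) below. Each has the required circuit once its constants are rounded and hard-wired.

Consider a Markov chain $\xi_1,\dots,\xi_D$ with $D\ge3$, whose states include the time index and whose law does not depend on $\omega$. Given rewards $g(\xi)\in\mathbb R^\Omega$, the *optimal stopping value* is $Y=g$ at time $D$. At earlier times it is $Y(\xi)=\max\{g(\xi),\mathbb E\,Y(\xi')\}$, where $\xi'$ is the successor of $\xi$.

**Lemma A.2.** *Let $0<\eta\le1/2$. If $\operatorname{dist}(g(\xi),\mathcal V_q)\le\delta$ for all $\xi$, then $\operatorname{dist}(Y(\xi),\mathcal V_{q'})\le\delta+\eta$ for all $\xi$, where $\log(q'/q)=O(\log^3(D/\eta))$.*

*Proof.* The value is 1-Lipschitz in the rewards, so assume $\delta=0$. For $\tau>0$, let $Y_\tau=g$ at time $D$, and otherwise let
$$Y_\tau=\tau\ln\big(\exp(g/\tau)+\exp(A_\tau/\tau)\big),\qquad A_\tau(\xi)=\mathbb E\,Y_\tau(\xi').$$
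A policy stops at time $t$ with probability $\pi_t=\pi(\xi_t)$, where $\pi_D=1$. Let $\mathrm{Ent}$ denote binary entropy. Let $J^\pi_\tau(\xi)$ be the expectation, over trajectories starting at $\xi$, of
$$\sum_t\Big(\prod_{s<t}(1-\pi_s)\Big)\big(\pi_t\,g(\xi_t)+\tau\,\mathrm{Ent}(\pi_t)\big).\tag{1}$$
Let $\pi^*$ be the policy with log-odds $(g-A_\tau)/\tau$. Unrolling the identity $Y_\tau=\pi g+(1-\pi)A_\tau+\tau\,\mathrm{Ent}(\pi)+\tau\,\mathrm{KL}(\pi\|\pi^*)$ gives
$$Y_\tau-J^\pi_\tau=\tau\,\mathbb E\sum_{t<D}\Big(\prod_{s<t}(1-\pi_s)\Big)\mathrm{KL}(\pi_t\|\pi_t^*).\tag{2}$$
Thus $Y_\tau=\max_\pi J^\pi_\tau$. The entropy terms in (1) sum to the entropy of the stopping time given the trajectory, which lies in $[0,\ln D]$. With $Y_0=Y$, it follows that
$$0\le Y_\tau-Y_{\tau'}\le(\tau-\tau')\ln D\qquad(0\le\tau'\le\tau).\tag{3}$$

Put $M=1+4\ln D$. We decrease $\tau$ and increase $r\ge q$, maintaining
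$$\operatorname{dist}(Y_\tau(\xi),M\mathcal V_r)\le\tau/4\quad\text{for all }\xi .$$
This holds for $\tau=4$ and $r=q$, because replacing all rewards by zero changes $Y_\tau$ by at most one and makes it constant in $\omega$.

Given the invariant, choose $\hat A(\xi)\in M\mathcal V_r$ within $\tau/4$ of $A_\tau(\xi)$. Let $\pi$ have log-odds $(g-\hat A)/\tau$. The log-odds of $\pi^*$ exceed these by some $\Delta$ with $|\Delta|\le1/4$, so
$$\mathrm{KL}(\pi\|\pi^*)=\ln(1-\pi+\pi\exp\Delta)-\pi\Delta\le\pi(\exp\Delta-1-\Delta)\le\pi/16 .$$
The probabilities of stopping at the various times sum to one. Hence (2) gives $0\le Y_\tau-J^\pi_\tau\le\tau/16$.

Expression (1), divided by $M$, is a $\operatorname{poly}(D/\tau)$-Lipschitz function of the votes $g(\xi_t)$ and $\hat A(\xi_t)/M$, with values in $[-1,1]$. By Lemma A.1, $J^\pi_\tau$ is within $\tau/16$ of $M\mathcal V_{r'}$, where $r'=r\cdot\operatorname{poly}(D/\tau)$. Set $\tau'=\tau-\tau/(16\ln D)$. By (3), $Y_{\tau'}$ is within $3\tau/16\le\tau'/4$ of $M\mathcal V_{r'}$, which restores the invariant.

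After $O(\log^2(D/\eta))$ steps we have $\tau\le\eta/(2M)$. Then $Y$ is within $\eta/2$ of $Mg'$ for a vote $g'$. Since $|Y|\le1$, applying Lemma A.1 to $Mg'$ clipped to $[-1,1]$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

#### A.3.1 Lanes and Estimates

Select any path from source to sink. While some such path has mass greater than $\varepsilon$ outside the selected paths, select it too. This yields $k\le1+1/\varepsilon$ paths, called *lanes*. They may overlap. Setting the mass of every other edge to zero changes $F$ by at most $\varepsilon$.

For each pair of lane vertices joined by a nonempty path of non-lane edges, insert one edge of mass zero, called a *bridge*. Then delete the original non-lane edges and vertices. This leaves $F$ unchanged, and every vertex now lies on a lane.

Assign times to the vertices such that every edge $c$ has positive duration at least $\mu_c$, the source has time zero, and the sink has time at most $1+\varepsilon$. Longest-path distances for slightly increased masses provide such times. Regard each edge as a time interval and spread $\mu_cz_c$ uniformly over it. The resulting rates lie in $\mathcal V_2$ and vanish on bridges. Every lane has exactly one point at each time.

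A *route* is a directed path between two points, possibly interior to edges, parametrized by time. Its *score* is the integral of its rate, and its *lane time* is the time it spends on lanes. The absolute score is at most the lane time.

For distinct points $u,v$ joined by a route, we use the following notations:

- $|uv|$ is their time difference.
- $F(u,v)$ is the largest score of a route from $u$ to $v$.
- $\psi(u,v)$ is the smallest lane time of such a route.
- $\nu(u,v)$ is zero if the route is unique. Otherwise it is the number of lanes met by at least one such route.

If $u',v'$ lie in this order on a route from $u$ to $v$, then $\nu(u',v')\le\nu(u,v)$.

An *estimate* with parameters $(\kappa,\lambda,\delta,q)$ is a family $G(u,v)\in\mathbb R^\Omega$ such that, for all pairs,

- **(E1)** $-\psi(u,v)\le G(u,v)\le F(u,v)$,
- **(E2)** $F(u,v)-G(u,v)\le(\kappa+\lambda\,\nu(u,v))\,|uv|$,
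- **(E3)** $\operatorname{dist}(G(u,v)/|uv|,\mathcal V_q)\le\delta$.

The score of a fixed route of smallest lane time is an estimate with parameters $(0,2,0,2)$. From now on, $\eta\le1/k$ is a power of $1/2$ below a sufficiently small absolute constant.

**Lemma A.3.** *Every estimate yields an estimate $G'$ with parameters*
$$\kappa'=\kappa+O(\eta\log\tfrac1\eta),\quad\lambda'=\tfrac78\lambda,\quad\delta'=\delta+O(\eta\log\tfrac1\eta),\quad\log(q'/q)=O(\log^4\tfrac1\eta).$$

Take $\eta$ of order $\varepsilon^2$ and apply the lemma $O(\log(2/\varepsilon))$ times. Then $\kappa+\lambda k+\delta=O(\varepsilon)$ and $\log q=O(\log^5(2/\varepsilon))$. Applying (E1)–(E3) to source and sink, and dividing $\varepsilon$ by a constant, proves Theorem 3.2.

It remains to prove Lemma A.3. Fix $u,v$ and write $\nu=\nu(u,v)$. If $\nu=0$, take $G'(u,v)=F(u,v)$. Otherwise rescale times and scores such that $u$ and $v$ have times $0$ and $1$. Choose $\rho\in(0,1)$ so small that the times within $\rho$ of a vertex time have measure at most $\eta$.

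#### A.3.2 Marks

This section identifies the places and scales that need to be examined. Nothing in it depends on $\omega$.

For lanes $a,b$, we write *$a\to b$ on $[s,t]$* if a route leads from lane $a$ at time $s$ to lane $b$ at time $t$. The relation persists when the interval is enlarged.

Process the bridges whose time span lies in $[0,1]$ in order of increasing duration. *Keep* a bridge of duration $T$ unless its endpoints are joined by a route of lane time at most $\eta T$ whose bridges have all been kept already. A route within $[0,1]$ is *lean* if every bridge it traverses completely is kept. Replacing the other bridges makes any such route lean, preserves its endpoints, and changes its score by at most $\eta$.

Consider a kept bridge from time $s$ to time $t=s+T$, and put $\theta=\eta T/8$. The bridge is *tied* if $t+\theta\le1$ and there are lanes $b$ through its tail and $c$ through its head such that $b\to c$ on $[t-\theta,t]$ and $c\to b$ on $[t,t+\theta]$.

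A *mark* is a time in $[0,1]$ together with a positive radius.

**Lemma A.4.** *There is a countable family of marks of total radius at most $\eta^{-3}$ with the following properties.*

1. *The times $0$ and $1$ are marks of radius $1$. The multiples of $\rho$ in $[0,1]$ are marks of radius $\rho$.*
2. *If $a\to b$ holds on $J\subseteq[0,1]$ but fails on a subinterval of length $\ell$, then $J$ contains a mark of radius at least $\ell/4$.*
3. *Every tied bridge of duration $T$ starts within $4T$ of a mark of radius at least $T/2$.*

*Proof.* The marks in part 1 have total radius at most $4$.

For part 2, take for each pair $(a,b)$ the maximal closed dyadic subintervals of $[0,1]$ on which $a\to b$ fails. Mark both endpoints of each, with radius equal to its length. The total radius is at most $2k^2$. A failing subinterval of $J$ of length $\ell$ contains a dyadic interval of length at least $\ell/4$. The maximal failing dyadic interval containing it meets $J$ but does not contain $J$. One of its endpoints therefore lies in $J$.

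For part 3, fix a lane $b$ and a power $\ell$ of $1/2$. Among the bridges that are tied with tail lane $b$ and satisfy $\ell<T\le2\ell$, select a maximal family whose starting times are at least $4\ell$ apart. Mark these times with radius $\ell$. This gives part 3, and it remains to bound the number $n_\ell$ of selected bridges.

Let $\Psi(\ell)\in[0,1]$ be the smallest lane time of a lean route from lane $b$ at time $0$ to lane $b$ at time $1$ that never leaves $b$ for longer than $\ell$. The function $\Psi$ is nonincreasing. Let $P$ attain $\Psi(\eta\ell/8)$, and consider a selected bridge with $s,t,T,\theta$ as above. The route $P$ visits $b$ in every closed interval of length $\theta$.

The lane time of $P$ during $[s,t]$ exceeds $\eta T-3\theta$. Suppose otherwise. Starting at the tail, follow $b$ until it meets $P$, follow $P$ to its last visit to $b$ up to time $t-\theta$, continue on $b$ until $t-\theta$, and take a lean route to the head. This route has lane time at most $\eta T$ and uses only kept bridges shorter than $T$. The bridge would then not have been kept.

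Now replace $P$ between its last visit to $b$ up to time $s$ and its first visit from time $t+\theta$ on. The replacement follows $b$, crosses the bridge, returns to $b$ by a lean route during $[t,t+\theta]$, and follows $b$ again. Its lane time is at most $3\theta$. We save at least $\eta T-6\theta\ge\eta\ell/4$, and we leave $b$ for at most $T+\theta\le4\ell$.

The replacements for different selected bridges are disjoint in time. Hence
$$n_\ell\,\ell\le\frac4\eta\big(\Psi(\eta\ell/8)-\Psi(4\ell)\big).$$
The sum over $\ell$ telescopes to at most $(4/\eta)\log_2(32/\eta)$. Summing over the $k\le1/\eta$ lanes and adding parts 1 and 2 gives at most $\eta^{-3}$. ∎

An interval $I\subseteq[0,1]$ is *eligible* if some mark of radius at least $\eta^3|I|$ lies within distance $\eta^{-5}|I|$ of $I$.

Consider any tree of nested intervals in which siblings do not overlap and each child has at most $2/3$ of the length of its parent. For one mark, the nodes of length in $(\ell/2,\ell]$ that it makes eligible lie in an interval of length $4\eta^{-5}\ell$. They cover almost every time at most twice. Summing over $\ell=2^{-j}\eta^{-3}r$, where $r$ is the radius and $j\ge0$, and then over all marks gives
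$$\sum_{I\text{ eligible node}}|I|\le16\eta^{-11}.\tag{4}$$

#### A.3.3 The Improved Estimate

A *hub* is one of the $\nu$ lanes met by routes from $u$ to $v$. The points of a hub $a$ that lie on such routes form a segment of $a$. Fix a route $P_a$ from $u$ to $v$ that contains this segment. For $I=[s,t]$, write $F[I]=F(P_a(s),P_a(t))$, and define $G[I]$ likewise.

For an interval $Z=[s,t]$, draw $\eta^{-4}$ independent uniform times in $Z$. The *anchors* are $P_a(s)$, $P_a(t)$ and all lane points at the drawn times. Define
$$S[Z]=\mathbb E\,\max\sum_iG(u_{i-1},u_i),$$
where the maximum is over sequences of anchors from $P_a(s)$ to $P_a(t)$ in which consecutive anchors are joined by a route.

Put $D=\eta^{-13}$, $\Sigma=9+36\log_{3/2}(1/\eta)$ and $H=\lceil4\Sigma\rceil$. We define values $Y_j[I]$ for $0\le j\le H$, starting with $Y_0[I]=G[I]$. The *grid* of $I$ divides it into $\eta^{-2}$ equal parts. Let
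$$g_j[I]=\max_Z\big(S[Z]+Y_{j-1}[I^-]+Y_{j-1}[I^+]\big).$$
Here $Z$ ranges over the intervals between two distinct grid points, and $I^-,I^+$ are the parts of $I$ to its left and right. Empty parts contribute zero.

To define $Y_j[I]$, run the following chain from $I$. Draw a split time uniformly from the middle third of the current interval, and move to one of the two parts with probability proportional to its length. At each of the first $D$ eligible intervals $I'$, one may stop after seeing the split time and receive $g_j[I']/|I'|$. Never stopping pays $-1$. Let $Y_j[I]/|I|$ be the optimal expected reward.

Finally, indicating the hub by a superscript, set
$$G'(u,v)=\max\Big\{G(u,v),\ \max_aY^a_H\big[[0,1]\big]\Big\}.$$

*Proof of (E1).* Routes can be concatenated. Thus $S[Z]\le F[Z]$, and $F[I]/|I|$ is a supermartingale with values in $[-1,1]$ along the chain. Induction on $j$ gives $g_j[I]\le F[I]$ and $Y_j[I]\le F[I]$. The lower bound follows from $G'\ge G$. ∎

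*Proof of (E3).* After division by the length of the interval, the maxima defining $S$, $g_j$ and $G'$ are maxima of convex combinations of $\operatorname{poly}(1/\eta)$ normalized values. Lemma A.1 applies to them with $L=1$.

Observed only at eligible intervals, the chain is a stopping problem of horizon $D+1$. If no further eligible interval occurs, it enters an absorbing state of reward $-1$. Its law does not depend on $\omega$, so Lemma A.2 applies. Each of the $H=O(\log(1/\eta))$ levels adds $O(\eta)$ to $\delta$ and $O(\log^3(1/\eta))$ to $\log q$. ∎

#### A.3.4 Blocks

For the proof of (E2), fix $\omega$ and a lean route $p$ from $u$ to $v$ with score at least $F(u,v)-\eta$. An interval $[s,t]$ is an *$a$-detour* if some route from $p(s)$ to $p(t)$ meets lane $a$. This property persists when the interval is enlarged.

Fix a hub $a$ and set $t_0=0$. While $t_{i-1}<1$, let $t_i$ be the least $t\in[t_{i-1}+\rho,1]$ such that $[t_{i-1},t]$ is an $a$-detour, or let $t_i=1$ if there is none. The minimum is attained because the graph is finite. The intervals $[t_{i-1},t_i]$ are the *blocks*. Every block except possibly the last is an $a$-detour. A block longer than $\rho$ has no $a$-detour in its interior.

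Let $B^+$ be the union of a block $B$ and its neighbors, so that $\sum_B|B^+|\le3$. We call $B$ *regular* if $|B|\ge\eta|B^+|$. Although the blocks depend on $\omega$, the marks predict their positions and sizes.

**Lemma A.5.** *Every regular block $B$ lies within distance $5|B^+|$ of a mark of radius at least $\eta|B|/200$.*

*Proof.* Extend $B^+$ by $|B^+|$ on both sides to an interval $J$. If $J$ contains $0$ or $1$, or if $|B|=\rho$, part 1 of Lemma A.4 applies. Otherwise $|B|>\rho$, and $B$ has two neighbors, both of which are $a$-detours. Put $\ell=\eta|B|/48$. By part 2, we may assume that each relation $b\to c$ that holds on $J$ also holds on all subintervals of length $\ell$.

Let $s^-$ be the last time up to the left end of $B$ at which $p$ is on a lane. Let $s^+$ be the first such time from the right end of $B$ on. A bridge can be entered only at its tail. The route witnessing the left detour therefore meets $a$ and then passes through $p(s^-)$. Likewise, the route witnessing the right detour passes through $p(s^+)$ and then meets $a$.

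Consequently $[s^-,s^+]\subseteq B^+$, and every lane $b$ that $p$ meets during $[s^-,s^+]$ satisfies $a\to b$ and $b\to a$ on $J$. Any two such lanes are thus connected through $a$ on every subinterval of $J$ of length $2\ell$.

The interior of $B$ contains no $a$-detour, so $p$ cannot be on lanes at two interior times that are at least $2\ell$ apart. Hence $p$ spends time at least $(|B|-2\ell)/2\ge|B|/3$ of $B$ on a single bridge. This bridge lies in $[s^-,s^+]$, is kept, and has duration $T\in[|B|/3,|B^+|]$. Since $\eta T/8\ge2\ell$, it is tied. Part 3 of Lemma A.4 supplies the mark. ∎

#### A.3.5 Proof of (E2)

**Step 1: A stopping rule.** A regular block $B$ is *relevant* to an interval $I$ if $\eta|I|\le|B|\le\eta^{-3}|I|$. Let $U_I$ be the union of the sets $B^+$ over the blocks relevant to $I$. If $U_I$ meets $I$, Lemma A.5 gives a mark of radius at least $\eta^2|I|/200$ within distance $6\eta^{-4}|I|$ of $I$. In this case $I$ is eligible.

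We grow a random tree of intervals from the root $[0,1]$. A node with $H$ stopped proper ancestors is an *exhausted* leaf. Any other node with $D$ eligible proper ancestors is an *abandoned* leaf. At each remaining node $I$, draw the split time $t$.

- If $t\notin U_I$, split $I$ at $t$.
- If $t\in U_I$, *stop*. Let the *zone* $Z$ extend from $t$ in both directions to the nearest grid point outside $U_I$, or to the end of $I$ if there is none. The children of $I$ are the nonempty parts $I^-$ and $I^+$.

Each child has between $\eta^2$ and $2/3$ times the length of its parent. A *cut* is a newly created endpoint of a node or zone. A cut created at $I$ lies outside $U_I$.

The chain of Section A.3.3 follows a branch of this tree with probabilities proportional to length, and the rule stops only where stopping is allowed. Therefore $Y^a_H[[0,1]]$ is at least the expectation of
$$\sum_{Z\text{ zone}}S[Z]+\sum_{I\text{ exhausted}}G[I]-(\text{measure of the remaining times}).\tag{5}$$

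A node $I$ is stopped with probability at most $3|I\cap U_I|/|I|$. A block is relevant to at most $1+4\log_{3/2}(1/\eta)$ nodes on any branch. Since $\sum_B|B^+|\le3$, we obtain
$$\mathbb E\sum_{I\text{ stopped}}|I|\le\Sigma,\qquad\mathbb E\sum_{I\text{ exhausted}}|I|\le\frac\Sigma H\le\frac14 .\tag{6}$$

**Step 2: Most times are good.** A time $t$ in a block $B$ is *good* if the following conditions hold, and *bad* otherwise.

1. The block $B$ is regular. The time $t$ has distance greater than $\eta|B|$ from the ends of $B$ and greater than $\rho$ from all vertex times.
2. No cut in $B^+$ is created at a node $I$ with $|B|<\eta|I|$.
3. The time $t$ does not lie in an abandoned node.
4. If $t$ lies in the zone of a node $I$, then $t\in U_I$.

Condition 1 fails on a set of measure at most $3\eta+2\eta+\eta$. By (4), condition 3 fails on a set of measure at most $16\eta^{-11}/D\le\eta$.

For condition 2, the expected number of split times in $B^+$ at nodes with $|I|>|B|/\eta$ is at most
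$$\mathbb E\sum_{|I|>|B|/\eta}\frac{3|I\cap B^+|}{|I|}\le\frac{9\eta|B^+|}{|B|},$$
because lengths decrease geometrically along branches. Splits thus affect blocks of expected total length at most $27\eta$. A stop at $I$ creates at most two cuts, each lying in at most four sets $B^+$. It affects blocks of total length at most $8\eta|I|$.

For condition 4, every grid part of the zone meets $U_I$. The components of $U_I$ have length at least $\eta|I|$, so at most $\eta^{-1}+2$ of them meet $I$. A grid part of the zone that is not contained in $U_I$ contains an endpoint of such a component. These parts have total length $O(\eta|I|)$.

By (6), the expected measure of the bad times is $O(\eta\Sigma)$. In particular, it is at most $1/8$. We write $\operatorname{bad}(X)$ for the measure of the bad times in $X$.

**Step 3: Following $p$ inside a piece.** Call the zones and exhausted nodes *pieces*. Let $t\in B$ be good. A node $I\ni t$ with $\eta^3|B|\le|I|\le\eta|B|$ is contained in $B$, and $B$ is relevant to it. Such a node is either exhausted or stopped with zone $I$. A branch cannot skip this range of lengths. Hence $t$ lies in a piece $X$, and all nodes containing $t$ have length at least $\eta^3|B|$.

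An endpoint of $X$ other than $0$ and $1$ is a cut created at one of these nodes $I$. If it lay in $B^+$, then $B$ would not be relevant to $I$. This would force $|B|<\eta|I|$, contrary to condition 2. So these endpoints lie outside $B^+$.

We claim that for every piece $X=[s,s']$ there is a route $p_X$ from $P_a(s)$ to $P_a(s')$ that agrees with $p$ on an interval containing all good times of $X$. We call this interval the *core*.

If $X$ has no good time, follow $P_a$. Otherwise let $B$ be the first block containing a good time of $X$. If $s=0$, start on $p$. If $s>0$, then $s$ lies to the left of $B^+$, so the left neighbor of $B$ is an $a$-detour contained in $X$. Its witnessing route meets $a$ at a point that lies on a route from $u$ to $v$, and hence on $P_a$. Follow $P_a$ to that point and the witnessing route onto $p$.

The right end is symmetric, using the last block containing a good time of $X$. If $s'<1$, the right neighbor of that block ends before $s'$. It is therefore not the last block and is an $a$-detour. This proves the claim, which gives
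$$\operatorname{score}(p_X)\ge\operatorname{score}(p|_X)-2\operatorname{bad}(X).$$
For an exhausted node $I$, property (E2) of $G$ now yields
$$G[I]\ge\operatorname{score}(p|_I)-2\operatorname{bad}(I)-(\kappa+\lambda\nu)|I|.\tag{7}$$

**Step 4: Zones involve fewer lanes.** For a hub $c$, let $\sigma_c(t)$ be the infimum of all $r\ge0$ such that $[t-r,t+r]\cap[0,1]$ is a $c$-detour. Let $\operatorname{rank}_a(t)$ be the number of hubs $c$ with $\sigma_c(t)<\sigma_a(t)$.

Let $Z$ be the zone of a node $I$. Divide it into $\eta^{-3}$ equal *cells*, and subdivide further at the ends of the core. In the definition of $S[Z]$, use the sequence of all anchors on $p_Z$. They divide $p_Z$ into *links*.

For a link that crosses a cell boundary, (E1) shows that $G$ falls short of the score of the link by at most twice its lane time. The lane time between a given boundary and the next anchor on $p_Z$ exceeds $x$ with probability at most $(1-x/|Z|)^{\eta^{-4}}$. Its expectation is thus at most $\eta^4|Z|$, and the same holds for the preceding anchor. The expected loss on all crossing links is $O(\eta|Z|)$.

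To a link inside one cell we apply (E2). Its endpoints $u',v'$ satisfy $\nu(u',v')\le\nu$. Suppose that the link contains a good time $t\in B$ in its interior. We show that
$$\nu(u',v')\le\operatorname{rank}_a(t).$$
The link lies in the core and is therefore part of $p$. By condition 4, $B$ or one of its neighbors is relevant to $I$. Regularity gives $|B|\ge\eta^2|I|$. So the distance from $t$ to the ends of $B$ exceeds $\eta^3|I|\ge|u'v'|$. We distinguish two cases.

- If $|B|\le\rho$, the link contains no vertex time, and $\nu(u',v')=0$.
- If $|B|>\rho$, the interior of $B$ contains no $a$-detour, so $\sigma_a(t)>|u'v'|$. Every lane $c$ counted by $\nu(u',v')$ is a hub with $\sigma_c(t)\le|u'v'|$.

The inequality holds in both cases. Summing over the links gives
$$S[Z]\ge\operatorname{score}(p|_Z)-(2+\lambda\nu)\operatorname{bad}(Z)-\big(\kappa+O(\eta)\big)|Z|-\lambda\int_Z\operatorname{rank}_a(t)\,dt.\tag{8}$$

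**Step 5: Choice of the hub.** Times outside all pieces are bad, and in (5) they lose at most two per unit length relative to $p$. Combining (5)–(8) with Step 2 gives
$$Y^a_H\big[[0,1]\big]\ge\operatorname{score}(p)-\kappa-O(\eta\Sigma)-\lambda\Big(\frac\nu4+\frac\nu8+\int_0^1\operatorname{rank}_a(t)\,dt\Big).$$
The route $p$ does not depend on $a$, and $\sum_a\operatorname{rank}_a(t)\le\nu(\nu-1)/2$ for every $t$. For some hub, the integral is therefore at most $\nu/2$. Since $G'$ maximizes over the hubs, (E2) holds with $\lambda'=7\lambda/8$. This proves Lemma A.3 and Theorem 3.2. ∎

### A.4 Proof of Theorem 3.1

Scale the inputs such that $R=1$. Let $n_i\ge1$ be the largest number of points that a path in $\mathcal Q$ has in row $i$. These numbers can be computed by dynamic programming, and $|x_i|\le n_i^{-1/2}$ on $\mathcal X_1$.

Round each $x_i$ toward zero to a multiple $\tilde x_i$ of $\varepsilon(dn_i)^{-1/2}$. Then $\tilde x\in\mathcal X_1$ and $\|X_p-\tilde X_p\|_F\le\varepsilon$ for all $p\in\mathcal Q$, so $|W\otimes x-W\otimes\tilde x|\le\varepsilon$. Let $\Omega$ be the finite set of rounded inputs. As tests, take the threshold tests separating consecutive values of each $\tilde x_i$. There are $O(d^{3/2}/\varepsilon)$ of them.

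Represent each admissible lattice point $c=(i,j)$ by an edge of mass $\mu_c=w_{ij}^2$, and each admissible step by an edge of mass zero. Since $\mathcal Q$ is local, the paths from source to sink correspond exactly to $\mathcal Q$.

Let $z_c$ be $\varepsilon\tilde x_i/w_{ij}$ clipped to $[-1,1]$, and let $z_c=0$ on edges of mass zero. A monotone function of $\tilde x_i$ with values in $[-1,1]$ is a convex combination of constants, tests and negated tests. Hence $z_c\in\mathcal V_2$.

Without clipping, $\mu_cz_c=\varepsilon w_{ij}\tilde x_i$. Clipping occurs only if $|w_{ij}|<\varepsilon|\tilde x_i|$, and then changes the term by at most $\varepsilon^2\tilde x_i^2$. Summing along a path gives
$$|F(\tilde x)-\varepsilon\,(W\otimes\tilde x)|\le\varepsilon^2 .$$
Theorem 3.2 provides a vote $g_0$ within $\varepsilon^2$ of $F$. Since $|W\otimes x|\le1$, the function $g_0/\varepsilon$ clipped to $[-1,1]$ is within $3\varepsilon$ of $W\otimes x$. Lemma A.1 turns it into a vote with additional error $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

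### A.5 Proof of Theorem 3.3

Fix a classifier $\mathbf W$. By Theorem 3.1, there are distributions $\pi^*_y$ on $\mathcal C$ whose votes $g_y$ are within $\alpha\gamma/8$ of $(W_y\otimes x)/R$. The potential $\sum_y\mathrm{KL}(\pi^*_y\|\pi_y)$ is nonnegative and initially at most $K\ln|\mathcal C|$.

Consider a mistake on an example $(x,y)$ on which $\mathbf W$ has hinge loss $\ell$. By Hoeffding's lemma and the choice of $\hat y$, the logarithms of the two normalizing factors sum to at most
$$\beta\sum_h\big(\pi_y(h)-\pi_{\hat y}(h)\big)h(x)+\beta^2\le\beta^2 .$$
The potential therefore decreases by at least
$$\beta\big(g_y(x)-g_{\hat y}(x)\big)-\beta^2\ge\beta\gamma\,(1-\ell-\alpha/2).$$
If there are $M$ mistakes and the total hinge loss is $L$, then $(1-\alpha/2)M\le L+K\ln|\mathcal C|/(\beta\gamma)$. Thus
$$M\le(1+\alpha)L+\frac{8K\ln|\mathcal C|}{\alpha\gamma^2}.$$
There are $(nq)^{O(q)}$ circuits of size $q$ over $n$ tests. After enlarging the constant in $q(\cdot)$, this gives both the mistake bound and the running time. ∎

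### A.6 Proof of Proposition 3.5

Let $\varphi$ be a Boolean function of the elements in rows $i_1<\dots<i_r$, and put $L=\lfloor d/(r2^{r+1})\rfloor\ge4$. Assign to each $s\in\{\pm1\}^r$ a group of $2rL$ consecutive columns. A group consists of $r$ *segments* of $L$ columns, followed by a *separator* of $rL$ columns.

In $W_1$, rows $1$ and $d$ have weight one on all separators. If $\varphi(s)$ is true, row $i_j$ has weight $s_j$ on the $j$-th segment of group $s$. All other weights are zero. Let $A=2^rrL\le d/2$ be the number of separator columns.

Suppose that $\varphi$ is true on the input. A path can follow row $1$ to the matching group, collect its $r$ segments, and finish in row $d$. Its score is $A+rL$.

Suppose that $\varphi$ is false. Then the segments of each group contribute at most $(r-1)L$. A path that visits segments of $t\ge1$ groups outside rows $1$ and $d$ misses $t-1$ separators. At most one column is visited in both rows $1$ and $d$. Every path therefore scores at most $A+(r-1)L+1$.

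Let $W_2$ have equal positive entries in its first row, summing to $A+rL-L/2\le d$, and zeros elsewhere. Then $W_2\otimes x$ equals this sum. The correct discriminant wins by at least $L/2-1\ge L/4$, and both matrices have norm at most $\sqrt{2d}$. After scaling, the margin is at least $L/(8d)\ge1/(r2^{r+5})$. ∎

### A.7 Proof of Proposition 3.6

For $s\in\{\pm1\}^{2n}$, fix a warping path $p_s$ whose only point in row $2j$ is $(2j,2j-1)$ if $s_j=1$ and $(2j,2j)$ otherwise. Such a path exists because horizontal steps can be made in the odd rows.

By the Gilbert–Varshamov bound, there are vectors $c_y\in\{\pm1\}^n$, indexed by $y\in\{\pm1\}^N$ with $N=\Omega(n)$, whose pairwise inner products are at most $n/2$. Let $a_1,\dots,a_N$ be any $N$ of them. Define
$$\mathcal Q=\{p_{(c_y,a_i)}:\ y_i=1\}.$$
The input $x^{(i)}$ carries $a_i$ in its last $n$ even rows and ones elsewhere. We may take $R=\sqrt{8n}$.

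Given a labeling $y$, put $w=(c_y,1,\dots,1)\in\{\pm1\}^{2n}$. Let $W_1$ have entry $w_j$ at $(2j,2j-1)$, entry $-w_j$ at $(2j,2j)$, and zeros elsewhere. On $x^{(i)}$, the path $p_{(c_{y'},a_{i'})}$ scores $\langle c_{y'},c_y\rangle+\langle a_{i'},a_i\rangle$. Thus $W_1\otimes x^{(i)}$ equals $2n$ if $y_i=1$ and is at most $3n/2$ otherwise.

Let $W_2$ have entry $7/4$ at $(2j,2j-1)$ and $(2j,2j)$ for $j\le n$, and zeros elsewhere. Then $W_2\otimes x^{(i)}=7n/4$ for all $i$. Both matrices have norm at most $\tfrac52\sqrt n$. After scaling, the margin is at least $1/(10\sqrt8)>1/30$. ∎

## References

[1] N. Alon, M. Krivelevich, I. Newman, and M. Szegedy. Regular languages are testable with a constant number of queries. *SIAM Journal on Computing*, 30, 2001.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

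[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[4] F. Brüning, S.-W. Cheng, A. Driemel, and H. Huang. Solving proximity problems for polygonal shapes via polynomials. arXiv:2308.05998.

[5] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70, 2022.

[6] D. Chee, N. Frikha, and L. Li. A monotone limit approach to entropy-regularized American options. arXiv:2602.18062.

[7] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[8] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

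[9] B. J. Jain. Generalized gradient learning on time series under elastic transformations. arXiv:1502.04843.

[10] B. J. Jain. Warped-linear models for time series classification. arXiv:1711.09156.

[11] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74, 2008.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[13] R. McNaughton and H. Yamada. Regular expressions and state graphs for automata. *IRE Transactions on Electronic Computers*, 9, 1960.

[14] I. Newman. Testing membership in languages that have small width branching programs. *SIAM Journal on Computing*, 31, 2002.

[15] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[16] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13, 2012.

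[17] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.
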